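\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{High-Resolution Differential Equations\\ Track Saddle-Point Optimizers for All Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-resolution differential equations (HRDEs) are meant to explain the limiting behavior of saddle-point optimizers. On general monotone problems, however, the known error bounds are useful only over short time intervals, on which convergent and divergent methods look alike.

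We prove that HRDEs are accurate for all time, with dimension-free constants and without strong monotonicity or an error bound. For every monotone Lipschitz operator, extragradient, optimistic gradient descent ascent, and every other fixed-coefficient method with positive damping and nonnegative weights stay forever within a constant multiple of their first step from the solution of their HRDE. For smooth operators and weights of any sign, the equation of resolution $r$ has error $O(\gamma^r)$ over the infinite horizon, where $\gamma$ is the step size. This order is sharp. For analytic operators the error can be made exponentially small in $1/\gamma$. Finally, under first-order smoothness alone no finite resolution certifies convergence: for each $r$, some method has the same resolution-$r$ equation as extragradient and yet, at every step size, diverges on a monotone Lipschitz operator in $\ell^2$.
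\end{abstract}

\noindent\textbf{Keywords:} variational inequality, high-resolution differential equations, saddle-point optimizers, backward error analysis, uniform-in-time approximation.

\section{Introduction}\label{sec:intro}

We study how faithfully a differential equation can describe an entire run of a min-max optimization method. The motivating problem is the zero-sum game
\begin{equation}\tag{ZS-G}
\min_{x\in\R^{d_1}}\ \max_{y\in\R^{d_2}} f(x,y),
\end{equation}
with $f$ smooth and convex-concave. Writing $z=(x,y)$ and $V=(\nabla_xf,-\nabla_yf)$ turns it into an unconstrained monotone variational inequality (MVI):
\begin{equation}\tag{VI}
\text{find } z^\star \text{ such that } V(z^\star)=0 .
\end{equation}

As the step size $\gamma$ tends to zero, gradient descent ascent (GDA), extragradient [EG, Korpelevich \cite{Kor}], optimistic gradient descent ascent [OGDA, Popov \cite{Pop}] and lookahead-minmax [LA, Chavdarova et al.\ \cite{LA}] all reduce to
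\begin{equation}\tag{GDA-ODE}\label{eq:gdaode}
\dot z=-V(z),
\end{equation}
although some of them converge and others do not. Chavdarova, Jordan and Zampetakis \cite{CJZ} therefore asked for differential equations that closely model the convergence behavior of these methods. They proposed \emph{high-resolution differential equations} (HRDEs), which retain the terms of order $\gamma$.

For merely monotone $V$, it has not been known whether an HRDE stays near its method long enough for those terms to matter. On the game $f=xy$ they need time of order $1/\gamma$ to change the distance to the solution by a constant factor. The standard error bound grows like $e^{Ct}$ and is void after time of order $\log(1/\gamma)$. Accordingly, convergence is proved twice in \cite{CJZ}, once for the equation and once for the method. The two trajectories are compared there only for strongly monotone operators, decreasing step sizes and time windows of fixed length. A more general comparison and the study of higher resolutions are both left open.

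We address the following questions:
\begin{enumerate}
\item \emph{Does an HRDE stay close to the discrete method for all time, on every MVI?}
\item \emph{What does a higher resolution gain over an infinite horizon? Can it decide convergence under first-order smoothness alone?}
\end{enumerate}

We answer both for a class of fixed-coefficient methods that contains all the methods above. The answers depend on one scalar $c$, the coefficient of the $O(\gamma)$ term of the HRDE, and, for nonsmooth $V$, on the signs of the weights with which the method combines its queries.

When $c>0$, the squared distance between two solutions $Z,Z'$, in suitable coordinates, decreases at a rate of at least $2c\gamma\norm{V(Z)-V(Z')}^2$. This gives no contraction, so past errors are never forgotten. It does imply that errors in the \emph{query points} accumulate only through the sum of their squares. We show that the local error of an HRDE is a square-summable error of this kind plus a summable remainder.

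\subsection{Related work}

Rosca et al.\ \cite{Rosca} and Lu \cite{Lu} derive refined equations for games by matching Taylor expansions. Lu defines the equation of resolution $r$ for one-step methods and transfers \emph{linear} convergence from equation to method for suitable energy functions. Wang and Luo \cite[Prop.~2.1]{WL} state the error bound $O(e^{CT}\gamma^{r+1})$ on $[0,T]$. Chavdarova, Hsieh and Jordan \cite{CHJ} list the transfer of stability from an HRDE to its discretization as an open problem.

These equations are the truncated modified equations of backward error analysis \cite[Ch.~IX]{HLW}; see \cite{Hai} for multistep methods. For analytic fields their \emph{local} error can be made exponentially small \cite{BG,HLW}, and we borrow the shrinking-domain technique of that theory. Error bounds that are uniform in time are classical under exponential contraction \cite{SH}, which monotonicity does not provide.

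For the proximal point method (PP), the estimate of Crandall and Liggett \cite{CL} gives error $O(\gamma\sqrt n)$ after $n$ steps relative to \eqref{eq:gdaode}. For subdifferentials this improves to $O(\gamma)$ \cite{Rul,NSV}. On a bilinear game no time-uniform improvement is possible for that equation. The Jacobian-free HRDE that we use instead is the regularized Newton dynamics of Attouch and Svaiter \cite{AS}. The view of EG and OGDA as inexact proximal steps is well established \cite{SS,MS,MOP}, and Yoon and Ryu \cite{YR} prove that the paths of several \emph{anchored} methods merge. Last-iterate rates for EG and OGDA under first-order smoothness are proved in \cite{GLG,COZ,GTG}. Nonnegative weights also appear in the algebraic stability of Runge--Kutta methods \cite{BB}. To our knowledge, no earlier work bounds the distance between these optimizers and a differential equation by $o(1)$, uniformly in time, on general monotone problems.

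\subsection{Overview of contributions}

Table~\ref{tab:results} compares our bounds with earlier ones. Our first result uses only first-order smoothness.

\begin{inftheorem}[see Theorems~\ref{thm:lip} and~\ref{thm:hpe}]
On every Lipschitz MVI, a method with $c>0$ and nonnegative weights stays within $O(\gamma\norm{V(z_0)})$ of its HRDE for all time. An $O(\gamma)$ bound also holds for projected EG, and for PP on any maximal monotone operator.
\end{inftheorem}

This applies to the HRDE of OGDA proposed in \cite{CJZ}. It also identifies the equilibrium that these methods select as $\gamma\to0$. Our main result concerns higher resolutions.

\begin{inftheorem}[see Theorem~\ref{thm:smooth}]
On every smooth MVI, a method with $c>0$ stays within $O(\gamma^r)$ of its resolution-$r$ equation for all time. On analytic MVIs, a suitable $r$ gives error $O(e^{-1/(C\gamma)})$. Methods with memory reach this accuracy after a short burn-in.
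\end{inftheorem}

\begin{inftheorem}[see Theorem~\ref{thm:neg}]
For every $r$, some method has the same resolution-$r$ equation as EG and coincides with EG on all affine problems, but at every step size it diverges on some Lipschitz MVI in $\ell^2$.
\end{inftheorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Operator & Resolution & Horizon & Error & Source\\
\midrule
smooth & $r$ & $[0,T]$ & $O(e^{CT}\gamma^{r+1})$ & \cite{HLW,WL}\\
maximal monotone (PP) & $0$ & $n$ steps & $O(\gamma\sqrt n)$ & \cite{CL}\\
strongly monotone (OGDA, $\gamma_n\to0$) & $1$ & fixed windows & $o(1)$ & \cite{CJZ}\\
\midrule
monotone, Lipschitz & $1$ & $[0,\infty)$ & $O(\gamma)$ & Thm.~\ref{thm:lip}\\
maximal monotone (PP) & $1$ & $[0,\infty)$ & $O(\gamma)$ & Thm.~\ref{thm:hpe}\\
monotone, smooth & $r$ & $[0,\infty)$ & $O(\gamma^r)$ & Thm.~\ref{thm:smooth}\\
monotone, analytic & $\Theta(1/\gamma)$ & $[0,\infty)$ & $O(e^{-1/(C\gamma)})$ & Thm.~\ref{thm:smooth}\\
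\bottomrule
\end{tabular}
\caption{Bounds on the distance between a method and its differential equation.}
\label{tab:results}
\end{table}

\noindent\textbf{Outline.} We describe the methods in \S\ref{sec:prelim} and their equations in \S\ref{sec:hrde}. The positive results are stated in \S\ref{sec:lip} and \S\ref{sec:smooth}, and their limits in \S\ref{sec:limits}. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We work in a real Hilbert space $H$, for instance $\R^d$, and write $J$ for the Jacobian of $V$. For $y\in H^s$, $V(y)$ is taken componentwise. Real $s\times s$ matrices act on $H^s$ in the natural way, and $\one z=(z,\dots,z)$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the method, and $C$ may change from line to line.

\begin{definition}
$V$ is \emph{monotone} if $\ip{V(z)-V(z')}{z-z'}\ge0$ for all $z,z'$. It is \emph{$1/L$-cocoercive} if this inner product is at least $\norm{V(z)-V(z')}^2/L$. Such an operator is monotone and $L$-Lipschitz.
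\end{definition}

\begin{assumption}[First-order smoothness]\label{as:lip}
$V:H\to H$ is monotone and $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Smoothness of order $k$]\label{as:smooth}
$V(z^\star)=0$ and $\norm{z_0-z^\star}\le D$. On the ball of radius $5D$ around $z^\star$, $V$ is monotone and $C^k$, and $\norm{V^{(j)}}\le LD^{1-j}$ in operator norm for $1\le j\le k$.
\end{assumption}

\begin{assumption}[Analyticity]\label{as:an}
Assumption~\ref{as:smooth} holds with $k=3$. For some $\rho\in(0,1]$, $V$ extends holomorphically to the complex $\rho D$-neighborhood of that ball, with $\norm J\le L$ there.
\end{assumption}

The last two assumptions are local. In $\R^d$, every monotone operator with a zero satisfies them for some constants if it is $C^k$, respectively real analytic.

\subsection{Saddle-point optimization methods}

A \emph{method} consists of matrices $W,A\in\R^{s\times s}$ and \emph{weights} $b\in\R^s$, where $\sum_ib_i=1$ and $W$ has spectral radius less than one. It generates iterates $z_n\in H$ and query points $y_n\in H^s$ by
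\begin{equation}\tag{M}\label{eq:M}
y_n=\one z_n-u_n,\qquad u_n=Wu_{n-1}+\gamma AV(y_n),\qquad z_{n+1}=z_n-\gamma b^\top V(y_n).
\end{equation}
The method is \emph{memoryless} if $W=0$ and \emph{explicit} if $A$ is strictly lower triangular. For an implicit method and small $\gamma L$, $u_n$ is the solution near $Wu_{n-1}$ given by the contraction principle. We equip $H^s$ with the Hilbert norm induced by an inner product on $\R^s$ for which $\norm W<1$. We assume $\norm{Wu_{-1}}\le C\gamma\norm{V(z_0)}$, with a constant regarded as part of the method. The \emph{nodes} $\nu\in\R^s$ and the \emph{damping} $c$ are
\[
\nu=(I-W)^{-1}A\one,\qquad c=b^\top\nu-\tfrac12 .
\]

\noindent\textbf{GDA and PP.} Take $s=1$ and $W=0$. Then $A=0$ is GDA, with $c=-\frac12$, and $A=1$ is PP, with $c=\frac12$.

\smallskip\noindent\textbf{Extragradient.} The update $z_{n+1}=z_n-\gamma V(z_n-\gamma V(z_n))$ has $b=\nu=(0,1)$ and $c=\frac12$.

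\smallskip\noindent\textbf{Optimistic gradient descent ascent.} For $x_{n+1}=x_n-2\gamma V(x_n)+\gamma V(x_{n-1})$ with $x_{-1}=x_0$, put $z_n=x_n+\gamma V(x_{n-1})$ and $u_n=\gamma(V(x_{n-1}),V(x_n))$. Then $x_n=y_{n,1}$ and
\[
W=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad b=(1,0),\qquad c=\tfrac12 .
\]

\noindent\textbf{Lookahead-minmax.} Take $k$ GDA steps of size $\gamma/(\alpha k)$ and move a fraction $\alpha$ of the way to the result. Then $A_{ij}=1/(\alpha k)$ for $j<i$, $b_i=1/k$, and $c=\frac{k-1}{2\alpha k}-\frac12$. Thus $c>0$ is the condition $\alpha<1-1/k$ known from bilinear games \cite{SC}.

\section{High-resolution differential equations}\label{sec:hrde}

We seek a vector field $F$, with flow $\varphi_t$, and a map $U:H\to H^s$ such that $z_n=\varphi_{n\gamma}(z_0)$ and $u_n=U(z_n)$ solve \eqref{eq:M}. This requires the two defects
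\begin{equation}\label{eq:defects}
\begin{aligned}
\cD(z)&=\varphi_\gamma(z)-z+\gamma b^\top V(\one z-U(z)),\\
\cE(z)&=U(z)-WU(\varphi_{-\gamma}(z))-\gamma AV(\one z-U(z))
\end{aligned}
\end{equation}
to vanish. Insert formal series $F=\sum_{j\ge0}\gamma^jF_j$ and $U=\sum_{j\ge1}\gamma^jU_j$. The coefficients of $\gamma^{j+1}$ express $F_j$ and $(I-W)U_{j+1}$ through earlier terms, so the series are uniquely determined. They begin with $F_0=-V$, $U_1=\nu V$ and $F_1=cJV$. The \emph{equation of resolution $r$} is
\begin{equation}\tag{HRDE$_r$}\label{eq:hr}
\dot Z=\sum_{j=0}^r\gamma^jF_j(Z)=-V(Z)+c\gamma J(Z)V(Z)+\dots+\gamma^rF_r(Z).
\end{equation}
For memoryless methods it is the equation of \cite{Lu,HLW}.

Under first-order smoothness we use a Jacobian-free form, which agrees with \eqref{eq:hr} to first order in $\gamma$:
\begin{equation}\tag{HRDE}\label{eq:hrde}
\frac{d}{dt}\big(Z+c\gamma V(Z)\big)=-V(Z).
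\end{equation}
For a maximal monotone operator $\cA$ and $\lambda>0$, let $\cA_\lambda=(I-(I+\lambda\cA)^{-1})/\lambda$ be the Yosida approximation, which is $\lambda$-cocoercive. If $c>0$, then in the variable $X=Z+c\gamma V(Z)$ equation \eqref{eq:hrde} reads $\dot X=-V_{c\gamma}(X)$. Its solutions are therefore unique and global, and the flow of $X$ is nonexpansive.

\section{All-time accuracy under first-order smoothness}\label{sec:lip}

Put $h_m=\gamma\norm{V(z_m)}+\norm{Wu_{m-1}}$. This is the scale of the $m$-th step, and $h_0\le C\gamma\norm{V(z_0)}$.

\begin{theorem}\label{thm:lip}
For every method with $c>0$ and $b\ge0$ there is a constant $C$ with the following property. Let Assumption~\ref{as:lip} hold, let $\gamma L\le1/C$ and $m\ge0$, and let $Z$ solve \eqref{eq:hrde} with $Z(m\gamma)=z_m$. Then
\[
\sup_{n\ge m}\norm{z_n-Z(n\gamma)}^2+\gamma^2\sum_{n\ge m}\norm{V(z_n)-V(Z(n\gamma))}^2\le Ch_m^2 .
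\]
\end{theorem}

The theorem does not require $V$ to have a zero. It extends to the second-order equation derived for OGDA in \cite{CJZ},
\begin{equation}\tag{OGDA-HRDE}\label{eq:ogdahrde}
\dot x=\omega,\qquad \dot\omega=-\tfrac2\gamma\omega-\tfrac2\gamma V(x)-2J(x)\omega .
\end{equation}

\begin{corollary}\label{cor:ogda}
Let $V\in C^1$ satisfy Assumption~\ref{as:lip}, and let $\gamma L\le1/C$. The OGDA iterates and the solution of \eqref{eq:ogdahrde} with $x(0)=x_0$ and $\omega(0)=0$ satisfy $\sup_n\norm{x_n-x(n\gamma)}\le C\gamma\norm{V(x_0)}$.
\end{corollary}

Since the horizon is infinite, the equation also carries information about the limit of the method.

\begin{corollary}\label{cor:limit}
In the setting of Theorem~\ref{thm:lip}, suppose that $V(z^\star)=0$.
\begin{enumerate}
\item[(i)] $h_m\le C\norm{z_0-z^\star}/\sqrt{m+1}$. Thus both the last-iterate residual and the tracking error on $[m\gamma,\infty)$ decay like $1/\sqrt m$.
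\item[(ii)] If $H=\R^d$, the iterates converge to a zero $z_\infty(\gamma)$ of $V$. If $S_t$ is the flow of \eqref{eq:gdaode}, then
\[
\lim_{\gamma\to0}z_\infty(\gamma)=\lim_{T\to\infty}\frac1T\int_0^TS_t(z_0)\,dt .
\]
\end{enumerate}
\end{corollary}

So all these methods select the same equilibrium in the small-step limit. It is the time average of a flow that need not converge itself.

\subsection{Constraints and set-valued operators}

Let $\cA$ be maximal monotone. A \emph{hybrid proximal extragradient} sequence with tolerance $\sigma\in[0,1)$ satisfies $z_{n+1}=z_n-\gamma g_n$, where for some $x_n\in H$ and $\eps_n\ge0$,
\begin{equation}\label{eq:hpe}
\ip{g_n-w}{x_n-Z}\ge-\eps_n\ \text{ whenever } w\in\cA Z,\qquad
\norm{x_n-z_{n+1}}^2+2\gamma\eps_n\le\sigma^2\norm{x_n-z_n}^2 .
\end{equation}
This notion is due to Solodov and Svaiter \cite{SS}. PP is the case $\sigma=0$. Projected EG is a case with $\sigma=\gamma L$, where $\cA$ is $V$ plus the normal cone of the constraint set \cite{MS}.

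\begin{theorem}\label{thm:hpe}
Let \eqref{eq:hpe} hold, let $0\in\cA z^\star$, and let $\dot X=-\cA_{\gamma/2}(X)$ with $X(0)=z_0$. Then
\[
\sup_n\norm{z_n-X(n\gamma)}\le\frac25\,\gamma\norm{\cA_{\gamma/2}(z_0)}+\frac{2\sigma}{\sqrt{1-\sigma^2}}\norm{z_0-z^\star}.
\]
\end{theorem}

Recall that $\norm{\cA_\lambda(z_0)}\le\operatorname{dist}(0,\cA z_0)$. For PP, passing to the high-resolution equation thus removes the factor $\sqrt n$ from the Crandall--Liggett estimate. Appendix~\ref{app:lip} proves the results of this section.

\section{All-time accuracy at every resolution}\label{sec:smooth}

For smooth operators the signs of the weights play no role.

\begin{theorem}\label{thm:smooth}
Consider a method with $c>0$, and put $\theta=(1+\norm W)/2<1$. Let $r\ge1$ and $m\ge0$, and let $Z$ solve \eqref{eq:hr} with $Z(m\gamma)=z_m$.
\begin{enumerate}
\item[(i)] There is a constant $C_r$, depending only on $r$ and the method, such that under Assumption~\ref{as:smooth} with $k=2r+4$ and for $\gamma L\le1/C_r$, the solution $Z$ is global and
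\[
\sup_{n\ge m}\norm{z_n-Z(n\gamma)}\le C_rD\big[(\gamma L)^r+\gamma L\,\theta^m\big].
\]
\item[(ii)] There is a constant $C$, depending only on $\rho$ and the method, such that under Assumption~\ref{as:an} and for $Cr\gamma L\le1$, the solution $Z$ is global and
\[
\sup_{n\ge m}\norm{z_n-Z(n\gamma)}\le D\big[(Cr\gamma L)^r+C\gamma L\,\theta^m\big].
\]
For $r=\lfloor1/(eC\gamma L)\rfloor$, the first term in the bracket is at most $e^{1-1/(eC\gamma L)}$.
\end{enumerate}
For memoryless methods, including EG, PP and LA, the terms containing $\theta^m$ are absent.
\end{theorem}

The term $\theta^m$ is the initial transient of the memory. In (i) it is negligible after $O(r\log\frac1{\gamma L})$ steps. Compared with a fixed time interval, the infinite horizon costs one power of $\gamma$. The proof is in Appendix~\ref{app:smooth}.

\section{Limits of high-resolution modeling}\label{sec:limits}

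\subsection{Case study: a bilinear game}

The game $f=-xy$ shows that this loss of one power is real and that $c>0$ is needed.

\begin{proposition}\label{prop:bil}
Run a memoryless method on $f=-xy$ from a point with $\norm{z_0}=1$, and let $Z(0)=z_0$.
\begin{enumerate}
\item[(i)] For EG and PP and every $r\ge1$, the solution of \eqref{eq:hr} satisfies
\[\liminf_{\gamma\to0}\gamma^{-r}\sup_n\norm{z_n-Z(n\gamma)}>0.\]
\item[(ii)] For all small $\gamma$, the solution of \eqref{eq:gdaode} satisfies $\sup_n\norm{z_n-Z(n\gamma)}\ge1$. If $c\le0$, so do the solutions of \eqref{eq:hrde} and of \eqref{eq:hr} with $r=1$.
\end{enumerate}
\end{proposition}

\subsection{No finite resolution certifies convergence for Lipschitz MVIs}

\begin{theorem}\label{thm:neg}
Consider an explicit memoryless method such that, for some real $x$,
\[
\sum_{i\,:\ \nu_i-x\in\mathbb Z}b_i<0 .
\]
For every $\gamma>0$ and $L>0$ there are a $1/L$-cocoercive operator $V$ on $\ell^2$ with $V(0)=0$ and a starting point such that $\norm{z_n}\to\infty$.
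\end{theorem}

For $r\ge1$, the theorem applies with $x=1/(r+2)$ to the method
\[
z_{n+1}=z_n-\gamma V\big(z_n-\gamma V(z_n)\big)-\gamma\sum_{j=0}^{r+1}(-1)^j\binom{r+1}{j}V\Big(z_n-\frac{j\gamma}{r+2}V(z_n)\Big).
\]
The sum is a finite difference of order $r+1$. It vanishes for affine $V$ and is of order $\gamma^{r+1}$ for smooth $V$. This method therefore has the same equation \eqref{eq:hr} as EG, whose iterates are bounded on every solvable Lipschitz MVI when $\gamma L<1$.

If $c>0$ and $V$ has a zero, the solutions of \eqref{eq:hrde} are bounded. Together with Proposition~\ref{prop:bil}, this gives a characterization. \emph{An explicit memoryless method with nodes distinct modulo one satisfies the conclusion of Theorem~\ref{thm:lip} if and only if $c>0$ and $b\ge0$.} Appendix~\ref{app:limits} proves Proposition~\ref{prop:bil} and Theorem~\ref{thm:neg}.

\section{Discussion}

On monotone problems, the HRDE of a positively damped method describes the whole run, including the equilibrium it reaches. For smooth operators, each further level of resolution gains one power of the step size over the infinite horizon. For operators that are only Lipschitz, the signs of the weights matter as well, and no finite resolution detects them.

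Our results concern deterministic methods with a constant step size. Theorem~\ref{thm:smooth} is unconstrained, and we have not tried to minimize the number of derivatives it uses. The operator in Theorem~\ref{thm:neg} is infinite-dimensional, and we do not claim that it comes from a convex-concave function. We do not know whether such divergence can occur in a fixed finite dimension when $c>0$ and $\gamma L$ is small. We also leave open whether methods with $c=0$ and damping of higher order are tracked by equations of higher resolution.

\appendix

\section{Proofs under first-order smoothness}\label{app:lip}

We replace $V$ by $\gamma V$, $\cA$ by $\gamma\cA$ and $t$ by $t/\gamma$. Thus $\gamma=1$, and $V$ is $\eps$-Lipschitz, where $\eps$ is the original value of $\gamma L$.

\subsection{A comparison lemma and the proof of Theorem~\ref{thm:hpe}}

\begin{lemma}\label{lem:comp}
Let $\cA$ be maximal monotone, $c>0$, $\dot X=-\cA_c(X)$ and $w(t)=\cA_c(X(t))$. Then $\norm{w(t)}$ is nonincreasing and $\int_0^\infty\norm{\dot w}^2\le\norm{w(0)}^2/(2c)$.

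Suppose also that $z_{n+1}=z_n-g_n$ and that $\ip{g_n-w'}{x_n-Z'}\ge-\eps_n$ whenever $w'\in\cA Z'$. Put $e_n=x_n-z_n+(c+\frac12)g_n$. Then for every $N$,
\begin{multline*}
\norm{z_N-X(N)}^2+\frac c2\sum_{n<N}\int_n^{n+1}\norm{g_n-w}^2\\
\le\norm{z_0-X(0)}^2+\Big(\frac18+\frac1{128c^2}\Big)\norm{w(0)}^2+2\sum_{n<N}\Big(\eps_n+\frac{\norm{e_n}^2}c\Big).
\end{multline*}
\end{lemma}

\begin{proof}
The function $w$ is locally Lipschitz. By cocoercivity of $\cA_c$, almost everywhere
\[
q:=-\ip{\dot w}{w}=\ip{\dot w}{\dot X}\ge c\norm{\dot w}^2 .
\]
Since $q=-\frac12\frac d{dt}\norm w^2$, we have $\int_0^\infty q\le\norm{w(0)}^2/2$. This proves the first statement.

Put $Z=X-cw$, so that $w\in\cA Z$. On $[n,n+1]$ let $z(t)=z_n-(t-n)g_n$ and $\psi(t)=\frac12(t-n)(n+1-t)\in[0,\frac18]$. Then
\[
z(t)-X=(x_n-Z)-e_n+c(g_n-w)+\dot\psi\,g_n .
\]
Taking the inner product with $\dot z-\dot X=-(g_n-w)$ and using Young's inequality on the term with $e_n$ gives
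\[
\frac12\frac d{dt}\norm{z-X}^2\le\eps_n+\frac{\norm{e_n}^2}c-\frac{3c}4\norm{g_n-w}^2-\dot\psi\ip{g_n-w}{g_n}.
\]
The function $\psi$ vanishes at both endpoints. Integrating by parts, the integral of the last term is
\[
-\int_n^{n+1}\psi\ip{\dot w}{g_n}=\int_n^{n+1}\psi\big(q-\ip{\dot w}{g_n-w}\big)
\le\int_n^{n+1}\Big(\frac q8+\frac c2\norm{g_n-w}^2+\frac{\norm{\dot w}^2}{128c}\Big).
\]
Now use $\norm{\dot w}^2\le q/c$ and sum over $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hpe}]
By \eqref{eq:hpe},
\begin{align*}
\norm{z_n-z^\star}^2-\norm{z_{n+1}-z^\star}^2&=\norm{z_n-x_n}^2-\norm{z_{n+1}-x_n}^2+2\ip{g_n}{x_n-z^\star}\\
&\ge(1-\sigma^2)\norm{z_n-x_n}^2 .
\end{align*}
Apply Lemma~\ref{lem:comp} with $c=\frac12$. Then $e_n=x_n-z_{n+1}$ and $2\eps_n+4\norm{e_n}^2\le4\sigma^2\norm{z_n-x_n}^2$. Hence
\[
\norm{z_N-X(N)}^2\le\frac5{32}\norm{w(0)}^2+\frac{4\sigma^2}{1-\sigma^2}\norm{z_0-z^\star}^2,
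\]
and $5/32\le(2/5)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}: All-time accuracy of the HRDE}

The next lemma replaces Taylor's theorem. It combines two known facts about enlargements of monotone operators \cite{BSS,MS}. We include the short proof.

\begin{lemma}\label{lem:affine}
Let $V$ be monotone and $\eps$-Lipschitz. For a convex combination $\bar x=\sum\lambda_ix_i$, put $\bar v=\sum\lambda_iV(x_i)$ and $\Gamma=\frac12\sum_{i,j}\lambda_i\lambda_j\ip{V(x_i)-V(x_j)}{x_i-x_j}$. Then
\[
\ip{\bar v-V(Z)}{\bar x-Z}\ge-\Gamma\quad\text{for all }Z,\qquad\text{and}\qquad\norm{V(\bar x)-\bar v}^2\le4\eps\Gamma .
\]
\end{lemma}

\begin{proof}
We have $0\le\sum\lambda_i\ip{V(x_i)-V(Z)}{x_i-Z}=\ip{\bar v-V(Z)}{\bar x-Z}+\Gamma$. For $Z=\bar x+(\bar v-V(\bar x))/(2\eps)$, the Lipschitz bound shows that the last inner product is at most $-\norm{\bar v-V(\bar x)}^2/(4\eps)$.
\end{proof}

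In this subsection $u_{-1}$ is arbitrary, so it suffices to treat $m=0$. Write $h=h_0$, $v_n=V(z_n)$, $\Delta v_n=v_{n+1}-v_n$, $G_n=V(y_n)$ and $g_n=b^\top G_n$. Define
\[
\pi_n=\ip{\Delta v_n}{z_{n+1}-z_n}\ge0,\qquad
a_n=\pi_n+\norm{\Delta v_n}^2+\norm{G_n-\one v_n}^2+\norm{u_n-\nu v_n}^2 .
\]

\begin{lemma}\label{lem:var}
If $c>0$ and $\eps\le1/C$, then for all $i,j$,
\[
\sup_n\big(\norm{v_n}+\norm{u_n}\big)\le Ch,\qquad\sum_na_n\le Ch^2,\qquad\sum_n\ip{G_{n,i}-G_{n,j}}{y_{n,i}-y_{n,j}}\le Ch^2 ,
\]
where $n$ ranges over the nonnegative integers.
\end{lemma}

\begin{proof}
\emph{Step 1: crude bounds.} Let $M_n=h+\max_{k\le n}\norm{v_k}$. We have $\norm{G_n-\one v_n}\le C\eps\norm{u_n}$, and so $\norm{u_n}\le\norm{Wu_{n-1}}+C\norm{v_n}+C\eps\norm{u_n}$. Since $\norm W<1$ and $\norm{\Delta v_n}\le\eps\norm{g_n}$, for small $\eps$ we obtain
\begin{equation}\label{eq:crude}
\norm{u_n}+\norm{G_n}\le CM_n,\qquad M_{n+1}\le2M_n,\qquad a_n\le CM_n^2 .
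\end{equation}

\emph{Step 2: $V$ is nearly affine along the path.} Fix an integer $K\ge1+\max_i|\nu_i|$. For $n\ge K$ put $\Lambda_n^2=\sum_{|k-n|\le K}a_k$. For $|k-n|\le K$, each of $v_k$, $g_k$ and $G_{k,i}$ equals $v_n+O(\Lambda_n)$. Therefore
\begin{equation}\label{eq:line}
z_{n+l}=z_n-lv_n+O(\Lambda_n)\quad(|l|\le K),\qquad y_{n,i}=z_n-\nu_iv_n+O(\Lambda_n).
\end{equation}
Also $\pi_k=-\ip{\Delta v_k}{v_n}+O(\Lambda_n^2)$ and $0\le\pi_k\le\Lambda_n^2$. Summing over $n-K\le k<n+K$ gives
\begin{equation}\label{eq:gap}
\ip{v_{n-K}-v_{n+K}}{v_n}=O(\Lambda_n^2).
\end{equation}
With \eqref{eq:line}, this yields $\ip{v_{n+K}-v_{n-K}}{z_{n+K}-z_{n-K}}=O(\Lambda_n^2)$.

Let $P$ and $Q$ be the affine functions on $[-K,K]$ with $P(\pm K)=z_{n\pm K}$ and $Q(\pm K)=v_{n\pm K}$. Lemma~\ref{lem:affine} gives $V(P(t))=Q(t)+O(\sqrt\eps\Lambda_n)$. By \eqref{eq:line}, the points $z_n$, $z_{n+1}$ and $y_{n,i}$ are within $O(\Lambda_n)$ of $P(0)$, $P(1)$ and $P(\nu_i)$. Since $V$ is $\eps$-Lipschitz and $Q$ is affine,
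\begin{equation}\label{eq:stage}
G_{n,i}=v_n+\nu_i\Delta v_n+O(\sqrt\eps\Lambda_n).
\end{equation}

\emph{Step 3: summation.} By \eqref{eq:stage}, $g_n=v_n+(c+\frac12)\Delta v_n+O(\sqrt\eps\Lambda_n)$. Inserting this into $\pi_n=-\ip{\Delta v_n}{g_n}$ gives
\[
\pi_n+c\norm{\Delta v_n}^2+\tfrac12\norm{v_{n+1}}^2-\tfrac12\norm{v_n}^2\le C\sqrt\eps\Lambda_n^2\qquad(n\ge K).
\]
This controls the first two terms of $a_n$. By \eqref{eq:stage}, the third is at most $C\norm{\Delta v_n}^2+C\eps\Lambda_n^2$. For the fourth, the identity $\nu=W\nu+A\one$ gives, for $n\ge1$,
\begin{equation}\label{eq:filter}
u_n-\nu v_n=W(u_{n-1}-\nu v_{n-1})-W\nu\,\Delta v_{n-1}+A(G_n-\one v_n).
\end{equation}
Since $\norm W<1$, the sum of the fourth terms over $n\le N$ is at most $Ch^2$ plus $C$ times the sum of the second and third terms. We bound the indices $n<K$ and $N<n\le N+K$ by \eqref{eq:crude}, and obtain for every $N$
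\[
\norm{v_{N+1}}^2+\sum_{n\le N}a_n\le Ch^2+C\sqrt\eps\sum_{n\le N}a_n+C\sqrt\eps M_N^2 .
\]
For small $\eps$ this implies $M_{N+1}\le Ch+\frac12M_{N+1}$. The first two claims follow.

\emph{Step 4: the query points.} For $n\ge K$, apply monotonicity to $y_{n,i}$ and each of $z_{n\pm K}$. By \eqref{eq:line} and $K\pm\nu_i\ge1$,
\[
\ip{v_{n+K}}{v_n}-C\Lambda_n^2\le\ip{G_{n,i}}{v_n}\le\ip{v_{n-K}}{v_n}+C\Lambda_n^2 .
\]
By \eqref{eq:gap}, $\ip{G_{n,i}-G_{n,j}}{v_n}=O(\Lambda_n^2)$. By \eqref{eq:line} again, $\ip{G_{n,i}-G_{n,j}}{y_{n,i}-y_{n,j}}=O(\Lambda_n^2)$. For $n<K$ this quantity is $O(h^2)$. Summing gives the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Since $b\ge0$, Lemma~\ref{lem:affine} with $\lambda=b$ shows that the hypothesis of Lemma~\ref{lem:comp} holds for $\cA=V$ with
\[
x_n=b^\top y_n,\qquad\eps_n=\tfrac12\sum_{i,j}b_ib_j\ip{G_{n,i}-G_{n,j}}{y_{n,i}-y_{n,j}}.
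\]
Here $e_n=(c+\frac12)(g_n-v_n)-b^\top(u_n-\nu v_n)$, so $\norm{e_n}^2\le Ca_n$. Take $X=Z+cV(Z)$, so that $w=V(Z)$ and $X(0)=z_0+cv_0$. By Lemma~\ref{lem:var}, the right-hand side in Lemma~\ref{lem:comp} is at most $Ch^2$. The theorem follows because $\norm{X-Z}=c\norm w\le ch$ and
\[
\norm{v_n-w(n)}^2\le Ca_n+C\int_n^{n+1}\big(\norm{g_n-w}^2+\norm{\dot w}^2\big).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ogda}: The equation OGDA-HRDE}

Put $\xi=\omega+V(x)$ and $Y=x+\frac12V(x)+\frac12\xi$. Then $\dot Y=-V(x)$ and $\dot x=2(Y-x-V(x))$. This is a Lipschitz system, so the solution is global. We use a Lyapunov function from \cite{CJZ}:
\[
\frac12\frac d{dt}\big(\norm\xi^2+\norm{V(x)}^2\big)=-2\norm\xi^2-\ip{\omega}{J(x)\omega}\le-2\norm\xi^2 .
\]
Hence $\int_0^\infty\norm\xi^2\le\frac12\norm{V(x_0)}^2$ and $\norm{Y-x}\le\norm{V(x_0)}$. Let $Z$ solve \eqref{eq:hrde} with $c=\frac12$ and $Z(0)=z_0$, and put $w=V(Z)$ and $X=Z+\frac12w$. By monotonicity,
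\[
\frac12\frac d{dt}\norm{Y-X}^2\le-\frac12\norm{V(x)-w}^2-\frac12\ip{V(x)-w}{\xi}\le\frac18\norm\xi^2 .
\]
As $Y(0)=z_0$, we get $\sup_t\norm{x(t)-Z(t)}\le C\norm{V(x_0)}$. Theorem~\ref{thm:lip} and the bound $\norm{x_n-z_n}\le C\norm{u_n}\le Ch_0$ finish the proof.\qed

\subsection{Proof of Corollary~\ref{cor:limit}: Rate and selected equilibrium}

(i) Along \eqref{eq:hrde} we have $\frac12\frac d{dt}\norm{X-z^\star}^2\le-c\norm w^2$, and $\norm w$ is nonincreasing. Hence $\sum_n\norm{w(n)}^2\le C\norm{z_0-z^\star}^2$. Theorem~\ref{thm:lip} and Lemma~\ref{lem:var} then give $\sum_nh_n^2\le C\norm{z_0-z^\star}^2$. Lemma~\ref{lem:var}, started at time $k$, gives $h_m\le Ch_k$ for all $k\le m$. The claim follows.

(ii) By Theorem~\ref{thm:lip} the iterates are bounded, and by (i) any cluster point $\bar z$ is a zero of $V$. Theorem~\ref{thm:lip} and nonexpansiveness of the flow of $X$ give $\sup_{n\ge m}\norm{z_n-\bar z}\le\norm{z_m-\bar z}+Ch_m$. Thus $z_n\to\bar z$.

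We now return to the original scaling. The next paragraph recovers classical facts about contraction semigroups \cite{DS,BaB}.

Let $\Omega$ be the set of limit points of $S_t(z_0)$ as $t\to\infty$, and let $\mathcal K$ be its convex hull. Each $S_t$ is a nonexpansive surjection of the compact set $\Omega$, hence an isometry of it. Therefore $\ip{V(x)-V(x')}{x-x'}=0$ for $x,x'\in\Omega$. By Lemma~\ref{lem:affine}, $V$ is affine on $\mathcal K$. Convex combinations of orbits in $\Omega$ are then orbits, so $\mathcal K$ is invariant. Fix $p\in\Omega$, and let $a\in\mathcal K$ be a cluster point of the time averages of $S_t(p)$. At the average over $[0,T]$, $V$ equals $(p-S_T(p))/T$, so $V(a)=0$. Thus $V(x)=B(x-a)$ on $\mathcal K$, where $B$ is a monotone linear map of the span of $\mathcal K-a$ into itself. Its quadratic form vanishes on the spanning set $\Omega-\Omega$, so $B$ is skew. Since $S_t(p)=a+e^{-tB}(p-a)$, the time averages converge, their limit is $a$, and $p-a\perp\ker B$. The orbit of $z_0$ comes arbitrarily close to $p$, so by nonexpansiveness its time averages also converge to $a$.

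Let $\lambda=c\gamma$. On $\mathcal K$ the resolvent $R=(I+\lambda V)^{-1}$ is
\[
R(x)=\int_0^\infty e^{-t}S_{\lambda t}(x)\,dt=a+(I+\lambda B)^{-1}(x-a)\in\mathcal K .
\]
Hence $R^k(p)\to a$. The solution of $\dot X=-V_\lambda(X)$ from $p$ is $e^{-t/\lambda}\sum_k(t/\lambda)^kR^k(p)/k!$, and it also tends to $a$. Given $\delta>0$, choose $T$ with $\norm{S_T(z_0)-p}<\delta$. By Gr\"onwall's inequality on $[0,T]$, the solution with $X(0)=z_0+\lambda V(z_0)$ has $\norm{X(T)-p}<\delta$ for small $\gamma$. Nonexpansiveness and Theorem~\ref{thm:lip} give $\norm{z_\infty(\gamma)-a}\le\delta+C\gamma\norm{V(z_0)}$.\qed

\section{Proof of Theorem~\ref{thm:smooth}: All-time accuracy at every resolution}\label{app:smooth}

After translating and rescaling we have $z^\star=0$ and $D=L=1$. Let $B_t$ be the closed ball of radius $t$ around $0$. On $B_5$, the derivatives in Assumption~\ref{as:smooth} have norm at most one, and $\norm{V(z)}\le\norm z$.

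\subsection{Stability over an infinite horizon}

Call $(z_n)_{0\le n\le N}$, $(u_n)_{-1\le n<N}$ a \emph{$\tau$-trajectory} if for $0\le n<N$ we have $z_n\in B_3$, the components of $y_n=\one z_n-u_n$ lie in $B_4$, and
\begin{gather*}
u_n=Wu_{n-1}+\gamma AV(y_n)+e_n,\qquad z_{n+1}=z_n-\gamma b^\top V(y_n)+d_n,\\
\norm{e_n}\le\tau\gamma\norm{V(z_n)},\qquad\norm{d_n}\le\tau\gamma^2\norm{V(z_n)}^2 .
\end{gather*}
The error in the query points may be linear in the residual. The error in the update must be quadratic.

\begin{lemma}\label{lem:stab}
Let $c>0$, and let Assumption~\ref{as:smooth} hold with $k=3$. There is $\eps_0>0$, depending only on the method, such that the following holds for $\gamma,\tau\le\eps_0$. Any two $\tau$-trajectories with $z_0,\tilde z_0\in B_2$ and $\norm{Wu_{-1}},\norm{W\tilde u_{-1}}\le\eps_0$ satisfy
\[
\norm{z_N}^2\le2\norm{z_0}^2+1,\qquad
\norm{z_N-\tilde z_N}\le2\norm{z_0-\tilde z_0}+C\big(\tau+\norm{W(u_{-1}-\tilde u_{-1})}\big).
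\]
\end{lemma}

\begin{proof}
We write $\norm\cdot_1$ and $\norm\cdot_2$ for the $\ell^1$ and $\ell^2$ norms of sequences over $0\le n<N$.

\emph{Step 1: sizes of the steps.} The defining equations give
\[
\norm{u_n}\le\norm{Wu_{n-1}}+C\gamma(\norm{V(z_n)}+\norm{u_n}),\qquad\norm{z_{n+1}-z_n}\le C\gamma(\norm{V(z_n)}+\norm{u_n}).
\]
With $E_N^2=\gamma^2\sum_{n<N}\norm{V(z_n)}^2$, it follows that
\begin{equation}\label{eq:sizes}
\norm{u_n}\le C(\norm{Wu_{-1}}+\gamma),\qquad\sum_{0\le n<N}\big(\norm{u_n}^2+\norm{z_{n+1}-z_n}^2\big)\le C(1+E_N^2).
\end{equation}
For small $\eps_0$, all points at which we evaluate $V$ below therefore lie in $B_4$.

\emph{Step 2: a conditional estimate.} Put
\[
\delta_n=z_n-\tilde z_n,\quad\chi_n=u_n-\tilde u_n,\quad p_n=\gamma(V(z_n)-V(\tilde z_n)),\quad P_n=\gamma(V(y_n)-V(\tilde y_n)),
\]
and $\mu_n=\norm{u_n}+\norm{\tilde u_n}+\norm{z_{n+1}-z_n}+\norm{\tilde z_{n+1}-\tilde z_n}$. Define
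\begin{gather*}
\hat\gamma=\gamma(1+\norm\mu_2^2),\qquad\eta=\norm{W\chi_{-1}}+\norm{d-\tilde d}_1+\norm{e-\tilde e}_2,\\
\Delta=\max_{n\le N}\norm{\delta_n},\qquad S=\Delta+\norm p_2+\eta .
\end{gather*}
We claim that there is a constant $C_0$, depending only on the method, such that
\begin{equation}\label{eq:cond}
\hat\gamma\le1/C_0\quad\Longrightarrow\quad S\le C_0(\norm{\delta_0}+\eta)\quad\text{and}\quad\Delta^2\le2\norm{\delta_0}^2+C_0\eta^2 .
\end{equation}

Writing differences of $V$ through averaged Jacobians gives, for any four points of $B_4$,
\[
\norm{V(x')-V(\tilde x')-V(x)+V(\tilde x)}\le\norm{x'-\tilde x'-x+\tilde x}+(\norm{x'-x}+\norm{\tilde x'-\tilde x})\norm{x-\tilde x}.
\]
Hence
\[
\norm{P_n-\one p_n}\le C\gamma(\norm{\chi_n}+\mu_n\Delta),\qquad\norm{p_{n+1}-p_n}\le\gamma(\norm{\delta_{n+1}-\delta_n}+\mu_n\Delta).
\]
The recursion for $\chi$ gives $\norm\chi_2\le C(\norm P_2+\eta)$. For small $\hat\gamma$ we deduce in turn
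\[
\norm\chi_2\le CS,\qquad\norm{P-\one p}_2\le C\hat\gamma S,\qquad\norm{(\delta_{n+1}-\delta_n)_n}_2\le CS,\qquad\norm{(p_{n+1}-p_n)_n}_2\le C\hat\gamma S .
\]
Set $p_{-1}=0$ and note that $\norm{p_0}\le\gamma\Delta$. As in \eqref{eq:filter},
\[
\chi_n-\nu p_n=W(\chi_{n-1}-\nu p_{n-1})-W\nu(p_n-p_{n-1})+A(P_n-\one p_n)+e_n-\tilde e_n ,
\]
and therefore $\norm{\chi-\nu p}_2\le C(\hat\gamma S+\eta)$.

We now merge the $s$ queries into one. Let $\mathcal N(z,u)=\sum_ib_iV(z-u_i)-V(z-b^\top u)$. Since $\sum b_i=1$ and $V\in C^3$, Taylor's theorem gives $\partial_z\mathcal N=O(\norm u^2)$ and $\partial_u\mathcal N=O(\norm u)$. Put
\[
q_n=\gamma\big(V(z_n-b^\top u_n)-V(\tilde z_n-b^\top\tilde u_n)\big).
\]
Integrating the derivative of $\mathcal N$ from $(\tilde z_n,\tilde u_n)$ to $(z_n,u_n)$ gives $\norm{b^\top P_n-q_n}\le C\gamma(\mu_n^2\Delta+\mu_n\norm{\chi_n})$. So $\norm{b^\top P-q}_1\le C\hat\gamma S$, and hence $\norm{q-p}_2\le C\hat\gamma S$. Altogether,
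\[
\delta_{n+1}=\delta_n-q_n+d_n',\qquad b^\top\chi_n=(c+\tfrac12)q_n+e_n',\qquad\norm{d'}_1+\norm{e'}_2\le C(\hat\gamma S+\eta).
\]
Monotonicity gives $\ip{q_n}{\delta_n-b^\top\chi_n}\ge0$. Consequently
\begin{align*}
\norm{\delta_{n+1}}^2&\le\norm{\delta_n-q_n}^2+2\Delta\norm{d_n'}
\le\norm{\delta_n}^2-2c\norm{q_n}^2-2\ip{q_n}{e_n'}+2\Delta\norm{d_n'}\\
&\le\norm{\delta_n}^2-c\norm{q_n}^2+\norm{e_n'}^2/c+2\Delta\norm{d_n'} .
\end{align*}
Summing shows that both $\Delta^2$ and $c\norm q_2^2$ are at most $\norm{\delta_0}^2+CS(\hat\gamma S+\eta)$. Thus $S^2\le C\norm{\delta_0}^2+CS(\hat\gamma S+\eta)$, which gives the first conclusion of \eqref{eq:cond}. Substituting it into the bound for $\Delta^2$ gives the second.

\emph{Step 3: removing the condition.} Take the second trajectory to be identically zero. We show by induction on $N$ that $E_N\le3C_0$. If $E_{N-1}\le3C_0$, then $E_N\le3C_0+3\gamma$. By \eqref{eq:sizes} we have $\hat\gamma\le C\gamma(1+E_N^2)$, and also $\eta\le\eps_0+\tau(E_N^2+E_N)$. For small $\eps_0$ this gives $\hat\gamma\le1/C_0$, $\eta\le1$ and $C_0\eta^2\le1$. Then \eqref{eq:cond} yields $E_N\le S\le3C_0$ and $\norm{z_N}^2\le2\norm{z_0}^2+1$.

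For two general trajectories we now have $\hat\gamma\le C\gamma$ and $\eta\le\norm{W\chi_{-1}}+C\tau$. Applying \eqref{eq:cond} once more completes the proof.
\end{proof}

\subsection{The structure of the local error}

From here on, $F=\sum_{j\le r}\gamma^jF_j$ and $U=\sum_{j\le r+1}\gamma^jU_j$ are the truncated series, $\varphi$ is the flow of $F$, and $\cD,\cE$ are the defects \eqref{eq:defects}. In case (i) of Theorem~\ref{thm:smooth}, constants may depend on $r$. In case (ii) they may depend on $\rho$ but not on $r$.

\begin{lemma}\label{lem:cons}
For a suitable $C$, let $\tau=C\gamma^r$ and $\gamma\le1/C$ in case (i), and let $\tau=(Cr\gamma)^r$ and $\gamma\le1/(Cr)$ in case (ii). Then $U\circ\varphi_{-\gamma}$ is $C$-Lipschitz on $B_3$. For $z\in B_3$ we have $\norm{U(z)}+\norm{\varphi_{\pm\gamma}(z)-z}\le C\gamma\norm{V(z)}$, and
\[
\cD(z)=\gamma J(z)f(z)+d(z),\qquad\norm{f(z)}+\norm{\cE(z)}\le\tau\gamma\norm{V(z)},\qquad\norm{d(z)}\le\tau\gamma^2\norm{V(z)}^2
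\]
for some vectors $f(z)$ and $d(z)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the part that is linear in the residual.} The recursion of \S\ref{sec:hrde} uses only directional derivatives and substitution into derivatives of $V$. Hence $F_j$ and $U_{j+1}$ are linear combinations of the elementary differentials of $V$ indexed by rooted trees with $j+1$ vertices \cite[Ch.~III]{HLW}. The coefficients depend only on the method. Each leaf contributes one undifferentiated factor $V$, and the only tree with a single leaf is the path. Thus, for some $\alpha_j\in\R$ and $\beta_j\in\R^s$,
\begin{equation}\label{eq:trees}
F_j=\alpha_jJ^jV+\cdots,\qquad U_j=\beta_jJ^{j-1}V+\cdots,
\end{equation}
where every omitted term contains at least two undifferentiated factors $V$.

Fix $z\in B_3$ and write $J=J(z)$. If $V(z)=0$, both defects vanish. Otherwise put $w=V(z)/\norm{V(z)}$ and consider the shifted fields
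\[
V^\sigma=V+(\sigma-\norm{V(z)})\,w .
\]
They have the same derivatives as $V$, they satisfy $V^\sigma(z)=\sigma w$, and $\sigma=\norm{V(z)}\le3$ recovers $V$. Let $\cD(\gamma,\sigma)$ and $\cE(\gamma,\sigma)$ be the defects at $z$ when the whole construction is applied to $V^\sigma$. For each $\sigma$, their Taylor coefficients in $\gamma$ vanish through order $r+1$. Both also vanish at $\sigma=0$.

Let $a(x)=\sum_{j\le r}\alpha_jx^j$. By \eqref{eq:trees}, at $\sigma=0$ we have $F(z)=0$, $F'(z)=a(\gamma J)J$ and $\partial_\sigma F(z)=a(\gamma J)w$. So $\xi(t)=\partial_\sigma\varphi_t(z)$ solves $\dot\xi=a(\gamma J)(J\xi+w)$ with $\xi(0)=0$. It follows that
\[
\partial_\sigma\cD(\gamma,0)=\gamma\,k(\gamma J)w,\qquad k(x)=\frac{e^{xa(x)}-1}x+1-\sum_{j=1}^{r+1}b^\top\beta_j\,x^j .
\]
The entire function $k$ does not depend on $V$. For the scalar field $V(x)=x$, the defect $\cD$ at the point $1$ is exactly $\gamma k(\gamma)$. Hence $k$ has a zero of order at least $r+1$ at the origin. Write $k(x)=xk_1(x)$ and, with $\sigma=\norm{V(z)}$, define
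\[
f(z)=\gamma k_1(\gamma J)V(z),\qquad d(z)=\cD(\gamma,\sigma)-\sigma\,\partial_\sigma\cD(\gamma,0).
\]
Then $\cD(z)=\gamma Jf(z)+d(z)$.

\emph{Step 2: case (i).} The maps $F$ and $U$ involve derivatives of $V$ of order at most $r$, and $V\in C^{2r+4}$. For small $\gamma$ and $\sigma\in[0,3]$, the defects are therefore $C^{r+4}$ in $(\gamma,\sigma)$. The chain rule and the variational equations bound their derivatives by constants that depend only on $r$ and the method. Taylor's theorem in $\sigma$ and then in $\gamma$ gives $\norm d\le C\gamma^{r+2}\sigma^2$ and $\norm\cE\le C\gamma^{r+2}\sigma$. Since $\norm J\le1$, also $\norm{k_1(\gamma J)}\le C\gamma^r$. The remaining claims hold because $F$ and $U/\gamma$ are $C$-Lipschitz and each of their terms contains a factor $V$.

\emph{Step 3: case (ii).} Let $\Omega_t$ be the complex $t$-neighborhood of $B_5$. For complex $|\sigma|\le6$ we have $\norm{V^\sigma}\le15$ on $\Omega_\rho$. For complex $\gamma$, start from $F^{[0]}=0$ and $U^{[0]}=0$ and iterate
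\begin{align*}
F^{[l+1]}(x)&=\int_0^1\big[F^{[l]}(x)-F^{[l]}(\varphi^{[l]}_{t\gamma}(x))\big]dt-b^\top V^\sigma(\one x-U^{[l]}(x)),\\
(I-W)U^{[l+1]}(x)&=W\big[U^{[l]}(\varphi^{[l]}_{-\gamma}(x))-U^{[l]}(x)\big]+\gamma AV^\sigma(\one x-U^{[l]}(x)),
\end{align*}
where $\varphi^{[l]}$ is the flow of $F^{[l]}$. The formal series of \S\ref{sec:hrde} form a fixed point of this iteration. The coefficient of $\gamma^j$ in the first right-hand side, and that of $\gamma^{j+1}$ in the second, involve only coefficients of $F^{[l]}$ of order less than $j$ and of $U^{[l]}$ of order at most $j$. By induction, $F^{[r+1]}$ and $U^{[r+1]}$ have Taylor coefficients $F_0,\dots,F_r$ and $U_1,\dots,U_{r+1}$.

Put $\delta=\rho/(2r+2)$. Suppose that $\norm{F^{[l]}}\le M$ and $\norm{U^{[l]}}\le M|\gamma|$ on $\Omega_{\rho-l\delta}$, and that $CM|\gamma|\le\delta$. For $x\in\Omega_{\rho-(l+1)\delta}$, all arguments above stay within $\delta/2$ of $x$. There Cauchy's estimate bounds the derivatives of $F^{[l]}$ and $U^{[l]}$ by $2M/\delta$ and $2M|\gamma|/\delta$. So for some $C_1\ge1$,
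\[
\norm{F^{[l+1]}(x)}\le C_1(1+M^2|\gamma|/\delta),\qquad\norm{U^{[l+1]}(x)}\le C_1(1+M^2|\gamma|/\delta)\,|\gamma| .
\]
Choose $M=2C_1$ and $\gamma_r=1/(C_2r)$ with $C_2$ large. For $|\gamma|\le2\gamma_r$ the bounds then persist up to $l=r+1$, and the iterates are holomorphic in $(x,\gamma,\sigma)$. Cauchy's estimate in $\gamma$ gives $\norm{F_j},\norm{U_{j+1}}\le M(2\gamma_r)^{-j}$ on $\Omega_{\rho/2}$ for $j\le r$. Thus $\norm F\le2M$ and $\norm U\le2M|\gamma|$ there, for $|\gamma|\le\gamma_r$.

The Lipschitz claim now follows from Cauchy's estimate in $x$. The bounds on $U(z)$ and $\varphi_{\pm\gamma}(z)-z$ follow from the Schwarz lemma in $\sigma$. The defects are holomorphic and bounded by $C|\gamma|$ for $|\gamma|\le\gamma_r$ and $|\sigma|\le6$. The Schwarz lemma in $\gamma$ and in $\sigma$ gives
\[
\norm d\le C(\gamma/\gamma_r)^{r+2}\sigma^2,\qquad\norm\cE\le C(\gamma/\gamma_r)^{r+2}\sigma .
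\]
Applying the bound $\norm{\cD}\le C|\gamma|$ to the scalar field $V(x)=x$ shows that $|k|\le C$ on the disc of radius $\gamma_r$. Summing the power series gives $\norm{k_1(\gamma J)}\le C\gamma_r^{-1}(\gamma/\gamma_r)^r$ for $\gamma\le\gamma_r/2$. All claims therefore hold with $C\gamma_r^{-2}(\gamma/\gamma_r)^r$ in place of $\tau$. This is at most $(Cr\gamma)^r$ for a larger $C$.
\end{proof}

\subsection{Completing the proof}

We enlarge the constants in the theorem so that $C\gamma$ and $C\tau$ are below $\eps_0$. The run of the method is a $0$-trajectory. By Lemma~\ref{lem:stab}, \eqref{eq:sizes} and induction on $n$, it satisfies $\norm{z_n}\le\sqrt3$ and $\norm{u_n}\le C\gamma$ for all $n\ge0$.

\emph{The solution of the equation is a $C\tau$-trajectory.} Put $\tilde z_n=\varphi_{n\gamma}(z_m)$ and
\[
\tilde u_{-1}=U(\varphi_{-\gamma}(z_m)),\qquad\tilde u_n=U(\tilde z_n)+\one f(\tilde z_n)\quad(n\ge0).
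\]
Suppose that $\tilde z_n\in B_3$ for $n<N$. Shifting all query points by $-f$ changes $\gamma b^\top V$ by
\[
-\gamma Jf+O\big(\gamma\norm f(\norm U+\norm f)\big),
\]
where $J$, $f$ and $U$ are evaluated at $\tilde z_n$. This cancels the linear part of $\cD$. By Lemma~\ref{lem:cons}, the error in the update is at most $C\tau\gamma^2\norm{V(\tilde z_n)}^2$. The error in the equation for $\tilde u_n$ is
\[
\cE(\tilde z_n)+\one f(\tilde z_n)-W\one f(\tilde z_{n-1})+O(\gamma\norm{f(\tilde z_n)}),
\]
without the third term when $n=0$. Since $\norm{\tilde z_n-\tilde z_{n-1}}\le C\gamma\norm{V(\tilde z_{n-1})}$, we have $\norm{V(\tilde z_{n-1})}\le2\norm{V(\tilde z_n)}$. So this error is at most $C\tau\gamma\norm{V(\tilde z_n)}$.

Thus $(\tilde z,\tilde u)$ is a $C\tau$-trajectory, and Lemma~\ref{lem:stab} gives $\tilde z_N\in B_3$. By induction the solution is global. Comparing it with the run of the method from time $m$ gives
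\begin{equation}\label{eq:final}
\sup_{n\ge m}\norm{z_n-Z(n\gamma)}\le C(\tau+\norm{W\omega_m}),\qquad\text{where }\ \omega_n=u_{n-1}-U(\varphi_{-\gamma}(z_n)).
\end{equation}
This proves the theorem when $W=0$.

\emph{The memory transient decays.} Put $\zeta_n=u_n-U(z_n)$. Subtracting \eqref{eq:defects} from \eqref{eq:M} gives
\[
\norm{\zeta_n}\le\norm{W\omega_n}+C\gamma\norm{\zeta_n}+C\tau,\qquad\norm{z_{n+1}-\varphi_\gamma(z_n)}\le C\gamma\norm{\zeta_n}+C\tau .
\]
Since $U\circ\varphi_{-\gamma}$ is Lipschitz, the second bound gives $\norm{\omega_{n+1}-\zeta_n}\le C\gamma\norm{\zeta_n}+C\tau$. For small $\gamma$ we conclude that $\norm{W\omega_{n+1}}\le\theta\norm{W\omega_n}+C\tau$. As $\norm{W\omega_0}\le C\gamma$, we get $\norm{W\omega_m}\le C(\gamma\theta^m+\tau)$. Substituting into \eqref{eq:final} and undoing the rescaling proves both parts.\qed

\section{Proofs of the negative results}\label{app:limits}

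\subsection{Proof of Proposition~\ref{prop:bil}: The bilinear game}

Identify $\R^2$ with $\mathbb C$, so that $V(z)=iz$. The method is $z_{n+1}=R(i\gamma)z_n$ with the rational function $R(x)=1-xb^\top(I+xA)^{-1}\one$. Write
\[
\log R(x)=\sum_{j\ge0}\alpha_jx^{j+1}=-x+cx^2+\cdots .
\]
Then $z_n=e^{n\lambda}z_0$ with $\lambda=\log R(i\gamma)$. The solution of \eqref{eq:hr} is $Z(n\gamma)=e^{n\lambda_r}z_0$ with $\lambda_r=\sum_{j\le r}\alpha_j(i\gamma)^{j+1}$.

(i) At $n=\lfloor\gamma^{-2}\rfloor$ the error is $(e^{-c}|\alpha_{r+1}|+o(1))\gamma^r$. For PP, $\log R=-\log(1+x)$. For EG, $\log R=\log(1+x^3)-\log(1+x)$. In both cases no $\alpha_j$ vanishes.

(ii) In each case $Z(n\gamma)=e^{ng(i\gamma)}z_0$, where $g(x)$ is $-x$, $-x/(1+cx)$ or $-x+cx^2$, and $\operatorname{Re}g(i\gamma)\ge0$. The function $e^g$ is not rational, so $\xi=R(i\gamma)e^{-g(i\gamma)}\ne1$ for all small $\gamma>0$. The error is at least $\sup_n|\xi^n-1|\ge1$.\qed

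\subsection{Proof of Theorem~\ref{thm:neg}: Divergence caused by a negative weight}

Rescale to $\gamma=1$, and let $\ell$ be the smaller of $1$ and the original value of $\gamma L$. We construct vectors $z_n$, $y_{n,i}$ and $G_{n,i}$ with $\norm{z_n}\to\infty$ that satisfy \eqref{eq:M} with $G_n$ in place of $V(y_n)$. We then check that any two of the pairs $(y_{n,i},G_{n,i})$ and $(0,0)$ satisfy
\begin{equation}\label{eq:coco}
\ip{G-G'}{y-y'}\ge\norm{G-G'}^2/\ell .
\end{equation}
This says that $y\mapsto y-2G/\ell$ is well defined and nonexpansive on the data. By Kirszbraun's theorem it extends to a nonexpansive map $T$ of $\ell^2$. The operator $V=\frac\ell2(I-T)$ is then $1/\ell$-cocoercive and interpolates the data, which proves the theorem.

The path will be a slowly expanding spiral. Along it, $-V$ points slightly inward everywhere, but more strongly at the nodes of negative weight.

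\smallskip\noindent\textbf{The spiral.} The curve $\Gamma(\phi)=(e^{-\phi^2/2}\phi^k/\sqrt{k!})_{k\ge0}$ in $\ell^2$ satisfies $\ip{\Gamma(\phi)}{\Gamma(\phi')}=e^{-(\phi-\phi')^2/2}$. Each of its derivatives has constant norm. Let $\kappa>0$ be small and put $a=\kappa^{3/2}\le\frac14$. Constants below do not depend on $\kappa$. For $t\ge\kappa^{-2}$ define
\[
\phi_t=2\kappa\sqrt t,\qquad\omega_t=\frac\kappa{\sqrt t},\qquad\zeta(t)=t^a\Gamma(\phi_t),\qquad v(t)=-t^a\omega_t\Gamma'(\phi_t),\qquad p(t)=\frac{\zeta(t)}t .
\]
Then $\zeta'=ap-v$. Since $1/t\le\omega_t$, for $j\le3$ we have $\norm{\zeta^{(j)}}\le Ct^a\omega_t^j$ and $\norm{v^{(j)}}+\norm{p^{(j)}}\le Ct^a\omega_t^{j+1}$.

\smallskip\noindent\textbf{The data.} By hypothesis there is a bounded $1$-periodic function $\psi\ge1$ with $\sum_ib_i\psi(\nu_i)=-1$: take $\psi=1$ off $x+\mathbb Z$ and a suitable larger value on it. For integers $n\ge\kappa^{-2}+\max_i|\nu_i|$, set
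\[
G_{n,i}=G(n+\nu_i),\qquad G(t)=v(t)+a\psi(t)p(t).
\]
Let $c_1=\sum b_i\nu_i$, $c_2=\sum b_i\nu_i\psi(\nu_i)$ and $\Xi=\zeta-\frac12\zeta'-c_1v-ac_2p$. Taylor expansion at $n$ gives
\[
b^\top G_n=-\zeta'(n)+(c_1v+ac_2p)'(n)+O(n^a\omega_n^3)=\Xi(n)-\Xi(n+1)+\eps_n,\qquad\norm{\eps_n}\le Cn^a\omega_n^3 .
\]
Define $z_n=\Xi(n)+\sum_{k\ge n}\eps_k$ and $y_n=\one z_n-AG_n$. The series converges because $a\le\frac14$. We have $z_{n+1}=z_n-b^\top G_n$ and $\norm{z_n-\zeta(n)}\le Cn^a\omega_n$. In particular $\norm{z_n}\sim n^a\to\infty$. The method is started at the first admissible index.

Give the pair $(y_{n,i},G_{n,i})$ the label $t=n+\nu_i$, and write $y_{n,i}=\zeta(t)+\eta_{n,i}$. Since $\kappa^2\le a$, we have $G_{n,j}=-\zeta'(n)+O(an^{a-1})$. Therefore $\eta_{n,i}=z_n-\zeta(n)+O(an^{a-1})$, and the increments of $z_n-\zeta(n)$ are $O(an^{a-1})$. Also
\begin{equation}\label{eq:small}
\norm{G(t)}+\norm{\eta_{n,i}}\le C\kappa\,t^{a-1/2}.
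\end{equation}

\smallskip\noindent\textbf{Verification of \eqref{eq:coco}.} Pairs with equal labels have $G=G'$, so there is nothing to check. For the origin, $\ip{G(t)}{\zeta(t)}\ge at^{2a-1}$. By \eqref{eq:small}, the inequality holds once $a\ge C\kappa^2/\ell$.

Now take labels $t'<t$. Put $\Delta=\phi_t-\phi_{t'}$ and $\varrho=e^{-\Delta^2/2}$. Differentiating the Gaussian kernel gives
\begin{align}\label{eq:main}
\ip{G(t)-G(t')}{\zeta(t)-\zeta(t')}={}&(tt')^a(\omega_{t'}-\omega_t)\Delta\varrho\notag\\
&+a\psi(t)\,t^{a-1}\big(t^a-(t')^a\varrho\big)+a\psi(t')\,(t')^{a-1}\big((t')^a-t^a\varrho\big).
\end{align}

\emph{Case $\Delta\le1$.} Since $\phi_{t'}\ge2$, we have $t/t'\le9/4$. Distinct labels are uniformly separated, so $h=t-t'\ge1/C$. We have $\omega_{t'}-\omega_t\ge\kappa h/(2t^{3/2})$ and $\Delta\ge\kappa h/\sqrt t$. Hence the first term of \eqref{eq:main} is at least $\kappa^2h^2t^{2a-2}/C$. The second is nonnegative, and the third is at least $-Ca^2h^2t^{2a-2}$. The estimates above also give $\norm{G-G'}+\norm{\eta-\eta'}\le Caht^{a-1}$. Thus
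\[
\ip{G-G'}{y-y'}-\norm{G-G'}^2/\ell\ \ge\ h^2t^{2a-2}\big(\kappa^2/C-Ca^2/\ell\big).
\]

\emph{Case $\Delta>1$.} Here $(t/t')^a\le(1+\Delta/2)^{2a}\le e^{\Delta/4}$, so $(t/t')^a\varrho\le e^{-1/4}$. The first term of \eqref{eq:main} is nonnegative, and the other two add up to at least $(a/C)(t^{2a-1}+(t')^{2a-1})$. By \eqref{eq:small},
\[
\ip{G-G'}{y-y'}-\norm{G-G'}^2/\ell\ \ge\ \big(t^{2a-1}+(t')^{2a-1}\big)\big(a/C-C\kappa^2/\ell\big).
\]

Since $a=\kappa^{3/2}$, both $a^2/\kappa^2$ and $\kappa^2/a$ tend to zero with $\kappa$. For small $\kappa$, \eqref{eq:coco} therefore holds in every case.\qed

\end{document}
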